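\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\extR}{\bar{\R}}
\newcommand{\tr}{^\intercal}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vertex}{vert}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator*{\argmin}{argmin}
\SetKwFor{Loop}{loop}{}{end}

\title{A short proof for the primal and dual Benson-type algorithms\\
in quasi-concave minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ciripoi, L\"ohne and Wei{\ss}ing proved that a primal and a dual algorithm of
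Benson type minimize a quasi-concave function under linear constraints in
finitely many steps. Their proof passes through two further algorithms and
through weak, strong and geometric duality for vector linear programs. We give
a direct proof that needs only scalar linear programming. Both algorithms
terminate for the same reason: each solves linear programs over one fixed
feasible set, and two solutions that produce cuts never have the same active
constraints. One inequality reduces the correctness of the dual algorithm to
that of the primal stopping test. Extended real-valued objectives, non-basic
solutions of the linear programs and non-solid ordering cones are covered.

\medskip\noindent
{\bf Keywords:} global optimization, quasi-concave minimization, Benson's
algorithm, finite termination

\medskip\noindent
{\bf MSC 2020 Classification:} 90C26, 90C29, 90C05
\end{abstract}

\section{Introduction}

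Let $f\colon\R^q\to\extR:=\R\cup\{\pm\infty\}$ be quasi-concave, and let
$P\in\R^{q\times n}$, $A\in\R^{m\times n}$, $b\in\R^m$. We consider the problem
\begin{equation}\label{qcp}\tag{QCP}
  \min f(Px)\quad\text{s.t.}\quad Ax\ge b.
\end{equation}
Linear multiplicative programs \cite{SE} and DC programs with a polyhedral
component \cite{LWa} are examples.

Ciripoi, L\"ohne and Wei{\ss}ing \cite{CLW} treat \eqref{qcp} with two cutting
plane methods in $\R^q$, which exploit the monotonicity of $f$ with respect to
a cone $C$. Their main result says that both methods stop after finitely many
steps with an optimal solution \cite[Theorems 9 and 16]{CLW}, and that a
reformulation extends this to cones without interior points
\cite[Corollary 22]{CLW}. We prove all three statements for the unchanged
algorithms.

The idea is to look at the linear programs which the algorithms solve, rather
than at the polyhedra which they approximate. In either method, cuts come from
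linear programs whose objective varies and whose feasible set does not. A cut
is made only if the new solution is strictly better, for the current objective,
than all solutions that produced earlier cuts. It must then have a new set of
active constraints, and there are finitely many such sets.

The methods descend from Benson's algorithm \cite{Benson} and its dual variant
\cite{ELS}, which Shao and Ehrgott \cite{SE} adapted to multiplicative
programs. In \cite{CLW}, finiteness is inherited from the versions of these
algorithms due to Hamel, L\"ohne and Rudloff \cite{HLR}, and is obtained by
counting faces of the upper and the lower image of a vector linear program. In
the dual case the reduction uses the geometric duality theorem of Heyde and
L\"ohne \cite{HL}. Csirmaz \cite[Theorems 6 and 8]{Csirmaz} proves termination
of abstract versions of the two vector algorithms by two different face counts.
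The second, which he attributes to \cite{ELS}, is closest to our argument. It
uses that a linear function is constant on a face if it is minimized at a
relative interior point of that face. Lemma~\ref{lem} below is this classical
fact, stated as in the analysis of active set methods. Counting in a fixed dual
feasible set goes back, for extreme solutions, to Benders \cite{Benders}. The
optimality criterion in Proposition~\ref{prop}(b) and the reformulation in
Section~\ref{sec:nonsolid} are from \cite{CLW} and are proved again here. Our
contribution is to let one lemma serve both algorithms, and to replace the
duality theory of vector linear programs by the inequalities \eqref{eq:key} and
\eqref{eq:old}.

Section~\ref{sec:prel} contains notation and the counting lemma, and
Section~\ref{sec:form} the assumptions and the optimality criterion. The two
algorithms are analyzed in Sections~\ref{sec:primal} and \ref{sec:dual}.
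Section~\ref{sec:nonsolid} removes the requirement $\inter C\ne\emptyset$.

\section{Preliminaries}\label{sec:prel}

We write $\vertex K$ for the vertex set and $0^+K$ for the recession cone of a
polyhedron $K$, and $e$ for a vector of ones. The function $f$ is
\emph{quasi-concave} if all sets $\{y\mid f(y)\ge r\}$, $r\in\R$, are convex.
Equivalently, $f(y)\ge\min_{v\in V}f(v)$ whenever $V$ is finite and
$y\in\conv V$.

Throughout, $q\ge 1$ and
\[
  C=\{Y\lambda\mid\lambda\ge0\}=\{y\in\R^q\mid Z\tr y\ge0\},
  \qquad Y\in\R^{q\times o},\ Z\in\R^{q\times p},
\]
is a polyhedral cone which is \emph{pointed}, that is, $C\cap(-C)=\{0\}$. It is
\emph{solid} if $\inter C\ne\emptyset$. We write $y\le_C y'$ for $y'-y\in C$,
and $C^+:=\{w\mid Y\tr w\ge0\}$ for the dual cone. The only results we quote
are the following textbook facts, see \cite[Chapters 7 and 8]{Schrijver}.
\begin{itemize}
\item[(F1)] If a linear program is feasible and bounded, then it and its dual
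  have optimal solutions and the same optimal value. If, in addition, its
  feasible set contains no line, then some vertex is optimal.
\item[(F2)] $C^+=\{Zv\mid v\ge0\}$ (Farkas' lemma).
\item[(F3)] A polyhedron $K$ has finitely many vertices. If $K\neq\emptyset$
  and $0^+K$ is pointed, then $K=\conv\vertex K+0^+K$.
\end{itemize}

\begin{lemma}\label{lem}
Let $Q$ be defined by $r$ linear inequalities and any number of linear
equations. Consider a sequence of linear programs with feasible set $Q$, and
let $v^j$ be an optimal solution of the $j$-th program. If, for all $i<j$, the
point $v^i$ is not optimal for the $j$-th program, then the sequence has at
most $2^r$ members.
\end{lemma}
\begin{proof}
Otherwise the same inequalities are active at $v^i$ and $v^j$ for some $i<j$.
Then $v^j+\varepsilon(v^j-v^i)\in Q$ for small $\varepsilon>0$. For the $j$-th
objective, $v^j$ is strictly better than $v^i$, so this point is strictly
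better than $v^j$, a contradiction.
\end{proof}

\section{Problem formulation}\label{sec:form}

Let $S:=\{x\in\R^n\mid Ax\ge b\}$ be nonempty, and put
$P[S]:=\{Px\mid x\in S\}$ and $\cP:=P[S]+C$. We work under the assumptions of
\cite{CLW}:
\begin{itemize}
\item[(M)] $f(y)\le f(y')$ for all $y,y'\in P[S]-C$ with $y\le_C y'$.
\item[(B)] $0^+P[S]\subseteq C$.
\item[(O)] The input includes a polyhedron $\cO_0\supseteq\cP$ with
  $0^+\cO_0=C$, described by inequalities.
\end{itemize}
The role of (B) is to make (O) possible. It implies that each entry of
$Z\tr Px$ is bounded below on $S$, and for a vector $\beta$ of lower bounds one
may take $\cO_0=\{y\mid Z\tr y\ge\beta\}$.

By an \emph{outer approximation} we mean a polyhedron $\cO$ with
$\cP\subseteq\cO\subseteq\cO_0$. These inclusions give
$C\subseteq0^+\cO\subseteq C$. By (F3), $\cO$ has a vertex and
\begin{equation}\label{eq:dec}
  \cO=\conv\vertex\cO+C.
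\end{equation}

Until Section~\ref{sec:nonsolid}, let $C$ be solid and fix $c\in\inter C$.
Since $C$ is pointed, $c\ne0$. For $w,t\in\R^q$, the algorithms use the linear
programs
\begin{align}
  \min\ & w\tr Px &&\text{s.t.}\quad x\in S,
     \tag{$\mathrm{P}_1(w)$}\\
  \min\ & z &&\text{s.t.}\quad x\in S,\ \ Z\tr(t+zc-Px)\ge0,
     \tag{$\mathrm{P}_2(t)$}\\
  \max\ & b\tr u-t\tr w &&\text{s.t.}\quad (u,w)\in T,
     \tag{$\mathrm{D}_2(t)$}
\end{align}
where
\[
  T:=\{(u,w)\in\R^m\times\R^q\mid
      u\ge0,\ Y\tr w\ge0,\ A\tr u=P\tr w,\ c\tr w=1\}.
\]
The last constraint of $\mathrm{P}_2(t)$ says that $Px\le_C t+zc$. If $v\ge0$
denotes its multiplier, then the substitution $w=Zv$ and (F2) turn the dual of
$\mathrm{P}_2(t)$ into $\mathrm{D}_2(t)$. The set $T$ does not depend on $t$,
and
\begin{equation}\label{eq:valid}
  w\tr y\ge b\tr u\qquad\text{for all }(u,w)\in T,\ y\in\cP,
\end{equation}
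because $y\ge_C Px$ with $x\in S$ gives $w\tr y\ge w\tr Px=u\tr Ax\ge b\tr u$.

\begin{proposition}\label{prop}
Let $\cO$ be an outer approximation, and let $t$ minimize $f$ over
$\vertex\cO$.
\begin{itemize}
\item[\rm(a)] $\mathrm{P}_2(t)$ and $\mathrm{D}_2(t)$ have optimal solutions
  and a common optimal value $z(t)\ge0$.
\item[\rm(b)] If $x\in S$ and $Px\le_C t$, then $Px=t$ and $x$ solves
  \eqref{qcp}.
\end{itemize}
\end{proposition}
\begin{proof}
If $d\in C$ and $t-d\in\cO$, then $d=0$, because also $t+d\in\cO$ and $t$ is a
vertex.

(a) As $c\in\inter C$, the pair $(x,z)$ is feasible for $\mathrm{P}_2(t)$ if
$x\in S$ and $z$ is large. Every feasible pair satisfies
$t+zc\in\cP\subseteq\cO$, so the first observation excludes $z<0$. Now apply
(F1).

(b) The same observation with $d=t-Px$ gives $Px=t$. Let $x'\in S$. By
\eqref{eq:dec}, there is $y\in\conv\vertex\cO$ with $y\le_C Px'$. Both $y$ and
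$Px'$ lie in $P[S]-C$. Hence (M) and quasi-concavity yield
$f(Px')\ge f(y)\ge f(t)=f(Px)$.
\end{proof}

\section{Primal algorithm for QCP}\label{sec:primal}

Algorithm~\ref{alg:primal} restates \cite[Algorithm 2]{CLW}. Here and in the
next section, ties are broken arbitrarily, and any optimal solution of a linear
program may be used, basic or not.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{The primal algorithm of \cite{CLW}}\label{alg:primal}
\KwIn{$A,b,P,Y,Z,f$;\ \ $c\in\inter C$;\ \ $\cO_0$ as in (O)}
$\cO\leftarrow\cO_0$\;
\Loop{}{
  choose $t\in\argmin\{f(y)\mid y\in\vertex\cO\}$\;
  let $(x,z)$ solve $\mathrm{P}_2(t)$ and let $(u,w)$ solve $\mathrm{D}_2(t)$\;
  \eIf{$z>0$}{
    $\cO\leftarrow\cO\cap\{y\mid w\tr y\ge b\tr u\}$\label{l:pcut}\;
  }{
    \Return $x$\;
  }
}
\end{algorithm}

\begin{theorem}[{compare \cite[Theorem 9]{CLW}}]\label{thm:primal}
Suppose that $S\ne\emptyset$, that $f\colon\R^q\to\extR$ is quasi-concave, and
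that {\rm(M)} and {\rm(B)} hold for the solid pointed polyhedral cone $C$. Then
Algorithm~\ref{alg:primal} returns an optimal solution of \eqref{qcp} after
finitely many iterations.
\end{theorem}
\begin{proof}
By \eqref{eq:valid}, $\cO$ remains an outer approximation. By
Proposition~\ref{prop}(a), every step can be carried out, and $z=0$ at
termination. Then $Px\le_C t$, so $x$ is optimal by Proposition~\ref{prop}(b).

Let $i<j$ be iterations in which the cut in line~\ref{l:pcut} is made, and mark
their data by superscripts. The vertex $t^j$ satisfies the cut of iteration
$i$, so
\[
  b\tr u^i-(t^j)\tr w^i\le0<z(t^j).
\]
Thus $(u^i,w^i)$ does not solve $\mathrm{D}_2(t^j)$. By Lemma~\ref{lem} with
$Q=T$, at most $2^{m+o}$ cuts are made. The first iteration without a cut is
the last.
\end{proof}

\section{Dual algorithm for QCP}\label{sec:dual}

As in \cite{CLW}, the dual algorithm requires the normalization $c_q=1$. Such a
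$c\in\inter C$ exists, if necessary after the change of variables
$y\mapsto-y$. For $y,y^*\in\R^q$ let
\[
  \omega(y^*):=\Bigl(y_1^*,\dots,y_{q-1}^*,\,
       1-\sum_{i=1}^{q-1}c_iy_i^*\Bigr)\tr,
  \qquad
  \varphi(y,y^*):=\omega(y^*)\tr y-y_q^*.
\]
Thus $\omega(y^*)$ is the unique vector $w$ with $c\tr w=1$ whose first $q-1$
entries are those of $y^*$. We put $\Delta:=\{y^*\mid\omega(y^*)\in C^+\}$.
Choose $\delta>0$ such that $C$ contains the closed Euclidean ball of radius
$\delta$ about $c$. Every $w\in C^+$ is nonnegative on this ball, that is,
\begin{equation}\label{eq:ball}
  \delta\lVert w\rVert\le c\tr w\qquad\text{for all }w\in C^+.
\end{equation}
Algorithm~\ref{alg:dual} restates \cite[Algorithm 4]{CLW}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{The dual algorithm of \cite{CLW}}\label{alg:dual}
\KwIn{$A,b,P,Y,Z,f$;\ \ $c\in\inter C$ with $c_q=1$;\ \ $\cO_0$ as in (O)}
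$\cO\leftarrow\cO_0$,\quad $\cO^*\leftarrow\Delta$,\quad
  $T^*\leftarrow\emptyset$\;
$t^*\leftarrow(c\tr Ze)^{-1}Ze$,\quad $t_q^*\leftarrow\infty$\;
\Loop{}{
  $w\leftarrow\omega(t^*)$, and let $x$ solve $\mathrm{P}_1(w)$\;
  \eIf{$t_q^*>w\tr Px$}{
    $\cO^*\leftarrow\cO^*\cap\{y^*\mid\varphi(Px,y^*)\ge0\}$\label{l:dcut}\;
  }{
    $T^*\leftarrow T^*\cup\{t^*\}$\;
  }
  $\cO\leftarrow\cO\cap\{y\mid w\tr y\ge w\tr Px\}$\label{l:outer}\;
  choose $t\in\argmin\{f(y)\mid y\in\vertex\cO\}$\label{l:t}\;
  $\mu\leftarrow\min\{\varphi(t,y^*)\mid y^*\in\vertex\cO^*\}$\;
  \eIf{$\mu<0$}{
    choose $t^*\in\argmin\{\varphi(t,y^*)\mid
       y^*\in(\vertex\cO^*)\setminus T^*\}$\label{l:select}\;
  }{
    \Return some $x\in S$ with $Px=t$\;
  }
}
\end{algorithm}

\begin{theorem}[{compare \cite[Theorem 16]{CLW}}]\label{thm:dual}
Under the hypotheses of Theorem~\ref{thm:primal}, Algorithm~\ref{alg:dual}
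returns an optimal solution of \eqref{qcp} after finitely many iterations.
\end{theorem}
\begin{proof}
Parts (a)--(c) follow one pass through the loop and apply inductively.

(a) \emph{$\cO$ remains an outer approximation.} The columns of $Z$ lie in
$C^+$ and are not all zero, so $c\tr Ze>0$ by \eqref{eq:ball}. The first weight
$w=(c\tr Ze)^{-1}Ze$ belongs to $C^+$. So do the later ones, since
$\cO^*\subseteq\Delta$. By \eqref{eq:dec}, $w\tr y$ is bounded below on
$\cO\supseteq P[S]$, so $\mathrm{P}_1(w)$ has a solution $x$. The half-space in
line~\ref{l:outer} then contains $P[S]+C$. Hence $t$ exists in line~\ref{l:t},
and Proposition~\ref{prop} applies to it.

(b) \emph{The stopping test is correct.} Let $(\hat u,\hat w)$ solve
$\mathrm{D}_2(t)$ and put
$\hat y^*:=(\hat w_1,\dots,\hat w_{q-1},b\tr\hat u)\tr$. Then
$\omega(\hat y^*)=\hat w\in C^+$ and
$\varphi(y,\hat y^*)=\hat w\tr y-b\tr\hat u$. By \eqref{eq:valid}, $\hat y^*$
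satisfies every cut from line~\ref{l:dcut}, so $\hat y^*\in\cO^*$.

On $\cO^*$, the first $q-1$ coordinates are bounded by \eqref{eq:ball}. The
last one is therefore bounded above, because the first iteration, where
$t_q^*=\infty$, makes a cut $y_q^*\le\omega(y^*)\tr Px$. So $\cO^*$ contains no
line and $\varphi(t,\cdot)$ is bounded below on it. By (F1), the minimum is
attained at a vertex. Thus $\mu$ is defined and
\begin{equation}\label{eq:key}
  \mu\le\varphi(t,\hat y^*)=-z(t).
\end{equation}
If $\mu\ge0$, then $z(t)=0$, so $Px\le_C t$ for some $x\in S$. By
Proposition~\ref{prop}(b), a point $x\in S$ with $Px=t$ exists, and every such
point solves \eqref{qcp}.

(c) \emph{If $\mu<0$, the choice in line~\ref{l:select} is possible.} Let
$y^*\in T^*$, and let $w=\omega(y^*)$ and $x$ be the data of the iteration
that put $y^*$ into $T^*$. Then $w\tr Px\ge y_q^*$, and line~\ref{l:outer} of
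that iteration forces $w\tr t\ge w\tr Px$ for the current $t$. Hence
\begin{equation}\label{eq:old}
  \varphi(t,y^*)\ge0\qquad\text{for all }y^*\in T^*,
\end{equation}
and a vertex with $\varphi(t,y^*)<0$ lies outside $T^*$.

(d) \emph{The algorithm stops.} Let $i<j$ be iterations in which the cut in
line~\ref{l:dcut} is made, and let $t^*$ be the vertex with which iteration $j$
starts. It satisfies the cut of iteration $i$, so
\[
  (w^j)\tr Px^i\ge t_q^*>(w^j)\tr Px^j.
\]
Thus $x^i$ does not solve $\mathrm{P}_1(w^j)$. By Lemma~\ref{lem} with $Q=S$,
at most $2^m$ such cuts are made. After the last one, $\cO^*$ is fixed, and
each iteration adds a new one of its finitely many vertices to $T^*$.
\end{proof}

By \eqref{eq:old}, the proof also applies if line~\ref{l:select} picks an
arbitrary vertex with $\varphi(t,t^*)<0$, which is the selection rule of
\cite{SE}.

\section{Extension to the case of non-solid cones}\label{sec:nonsolid}

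Now let $C$ be any pointed polyhedral cone. We use the reformulation of
\cite[Section 6]{CLW}, which builds on \cite{LWe}. Define the injective linear
map $L\colon\R^q\to\R^{q+1}$ by $Ly:=(y,-e\tr y)$, and set
\[
  \bar P:=LP,\qquad R:=L[C]+\R^{q+1}_+,\qquad
  \bar f(y,\eta):=\begin{cases}
     f(y)&\text{if }e\tr y+\eta\ge0,\\
     -\infty&\text{otherwise.}
  \end{cases}
\]
Since $\bar f(Ly)=f(y)$, the problem
\begin{equation}\label{qcp1}\tag{QCP$'$}
  \min\bar f(\bar Px)\quad\text{s.t.}\quad Ax\ge b
\end{equation}
has the same optimal solutions as \eqref{qcp}.

\begin{corollary}[{compare \cite[Corollary 22]{CLW}}]\label{cor}
Suppose that $S\ne\emptyset$, that $f\colon\R^q\to\extR$ is quasi-concave, and
that {\rm(M)} and {\rm(B)} hold for the pointed polyhedral cone $C$. Applied to
\eqref{qcp1} with the cone $R$, each of Algorithms~\ref{alg:primal} and
\ref{alg:dual} returns an optimal solution of \eqref{qcp} after finitely many
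iterations.
\end{corollary}
\begin{proof}
We check the hypotheses of the two theorems. The sum of the coordinates
vanishes on the range of $L$ and is positive on $\R^{q+1}_+\setminus\{0\}$.
Hence
\begin{equation}\label{eq:R}
  e\tr d\ge0\ \text{ for all }d\in R,
  \quad\text{with equality only if }d\in L[C].
\end{equation}
In particular, $R\cap(-R)=L[C\cap(-C)]=\{0\}$. So the polyhedral cone $R$ is
pointed, and $e\in\inter R$ is an admissible choice of $c$. Each superlevel set
of $\bar f$ is the intersection of a half-space with a convex set
$\{y\mid f(y)\ge r\}\times\R$, so $\bar f$ is quasi-concave. As $L$ is
injective, $0^+\bar P[S]=L[0^+P[S]]\subseteq R$, which is (B).

For (M), let $\bar y\le_R\bar y'\le_R LPx$ with $x\in S$. By \eqref{eq:R},
$e\tr\bar y\le e\tr\bar y'\le0$. If $e\tr\bar y<0$, then
$\bar f(\bar y)=-\infty\le\bar f(\bar y')$. Otherwise \eqref{eq:R} shows that
$\bar y'-\bar y$ and $LPx-\bar y'$ lie in $L[C]$. Then $\bar y=Ly$ and
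$\bar y'=Ly'$ with $y\le_C y'\le_C Px$, and
$\bar f(\bar y)=f(y)\le f(y')=\bar f(\bar y')$ by (M) for $f$.
\end{proof}

\section{Conclusion}

The proof in \cite{CLW} rests on two results about scalarizations, on the
analysis of two algorithms for vector linear programs, and on weak, strong and
geometric duality \cite[Propositions 7, 14 and Theorems 8, 11--13, 15]{CLW}.
None of these is invoked here, and the dual vector program and its lower image
need not be defined. Inequality \eqref{eq:key} takes the place of strong
duality, and \eqref{eq:old} takes the place of geometric duality. Moreover,
Theorem~\ref{thm:primal} is stated for extended real-valued $f$, which is the
form that Corollary~\ref{cor} requires.

The termination proofs in \cite{HLR} and \cite{Csirmaz} count faces in the
objective space, with one argument for the primal and another for the dual
method. Here both counts are Lemma~\ref{lem}, applied once to $T$ and once to
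$S$, and the facial structure of $\cP$ plays no role. The resulting bounds
$2^{m+o}$ and $2^m$ on the number of cuts serve only to prove finiteness. For
small $q$, counting in the objective space can give better ones.

\end{document}
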